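# Power-law Mutual Information in Recurrent Language Models: Existence and Stability under Weight Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

In natural language, the mutual information between two tokens decays roughly as a power of their distance. Hidden Markov models and linear recurrent networks cannot reproduce this, and experiments on nonlinear recurrent networks have led to opposite conclusions. We prove that nonlinear networks of fixed size can. For every $\alpha>0$, a tanh RNN, a GRU and an LSTM with softmax sampling generate text whose stationary mutual information is of exact order $t^{-\alpha}$, at a width independent of $\alpha$. We then show that exact tuning is unnecessary. A seven-cell LSTM with peephole connections has a nonempty open set of weights on which the mutual information lies between any two prescribed power laws. This persists when the state is rounded to a fixed grid. In contrast, stable selective state-space models of any depth have exponentially decaying mutual information for every choice of weights.

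## 1 Introduction

The mutual information $I(t)$ between tokens at distance $t$ is a basic measure of long-range dependence. Lin and Tegmark (2017) observed power-law decay in text, music and genomes, and proved exponential decay for hidden Markov models. They also found that a trained LSTM follows a power law over a substantial range. Shen (2019) proved exponential decay for linear RNNs and concluded from experiments that nonlinear RNNs and LSTMs share this limitation. Zhao et al. (2020) gave short-memory results for recurrent processes with real-valued outputs and additive noise.

These works leave a basic question unanswered. **Can a standard recurrent language model of fixed size generate power-law mutual information at all large distances, and can it do so without exactly tuned weights?** The second part matters because power laws usually occur at a critical point, which an arbitrarily small change of parameters destroys. We answer both parts affirmatively.

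Our contributions are the following.

1. We give a criterion that converts tail bounds on hidden-state excursions into two-sided bounds on $I(t)$. It allows the sampled tokens to feed back into a state that is never exactly reset.
2. We prove that tanh RNNs, GRUs and LSTMs realize **every exponent**, with $I(t)\asymp t^{-\alpha}$.
3. We prove that the peephole LSTM of Graves (2013) has power-law bounds on an **open set of weights**. All weights may be perturbed, including those that are zero in our construction.

In all our examples, every token has probability bounded away from zero, and every prompt leads to the same stationary law.

**Notation.** We write $\sigma$ for the logistic function, $|\cdot|$ for the $\ell_1$ norm and TV for total variation distance. The relation $a\lesssim b$ means $a\le Cb$ for all large $t$, and $a\asymp b$ means that both directions hold. Constants $C,c>0$ may change from line to line.

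## 2 Background

### 2.1 Recurrent language models

A recurrent language model has a finite alphabet, a state set $\mathcal Z\subset\mathbb R^D$ and continuous maps $F_x:\mathcal Z\to\mathcal Z$. It generates text by
$$X_t\sim p(\cdot\mid Z_{t-1}),\qquad Z_t=F_{X_t}(Z_{t-1}).$$
Here $p$ is the softmax of an affine function of the hidden output $h$. A *prompt* is a finite string fed to the model before sampling starts.

Let $A_\bullet$ denote affine functions of $h_{t-1}$ and the one-hot encoding of $X_t$. The *tanh RNN* is $h_t=\tanh A$. The *peephole LSTM* (Gers and Schmidhuber, 2000; Graves, 2013) is
$$\begin{aligned}
i_t&=\sigma(A_i+w_i\odot c_{t-1}),& f_t&=\sigma(A_f+w_f\odot c_{t-1}),\\
c_t&=f_t\odot c_{t-1}+i_t\odot\tanh A_g,& h_t&=\sigma(A_o+w_o\odot c_t)\odot\tanh c_t.
\end{aligned}\tag{1}$$
The ordinary *LSTM* has $w_i=w_f=w_o=0$. For the *GRU* we need only the case of zero gate weights, $h_t=\frac12h_{t-1}+\frac12\tanh A$.

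A *stable state-space model* is a finite stack of layers
$$s_t=M(u_t)s_{t-1}+b(u_t),\qquad u_t^{\rm out}=\phi(s_t,u_t).\tag{2}$$
The functions $M,b,\phi$ are locally Lipschitz, and $\|M(u)\|<1$ for every $u$ in some fixed operator norm. The first layer reads token embeddings, and the last supplies $h$. This includes Mamba (Gu and Dao, 2023). Its short convolutions fit (2) because a delay line is a contraction in a weighted norm.

### 2.2 Stationary law and mutual information

**Definition 2.1 (Stationary law).** A model has stationary law $Q$ if $Q$ is shift-invariant and, after every prompt, the law of $(X_s,X_{s+1},\dots)$ converges to $Q$ in total variation as $s\to\infty$.

**Definition 2.2 (Mutual information function).** For such a model, $I(t)$ is the mutual information between $X_0$ and $X_t$ under $Q$.

Definition 2.1 excludes trivial sources of long memory, such as a bit stored forever or a periodic clock.

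## 3 Main results

We begin with a class in which power laws are impossible. We then state the excursion criterion and apply it twice.

*Table 1. Can the mutual information decay as a power law?*

| Architecture | For some weights | On an open set | With the state on a grid |
|---|---|---|---|
| Stable state-space model | No (Thm 3.1) | No (Thm 3.1) | No (Thm 3.6) |
| tanh RNN, GRU, LSTM | Yes (Thm 3.4) | Not known | No (Thm 3.6) |
| Peephole LSTM | Yes (Thm 3.4) | Yes (Thm 3.5) | Yes (Thm 3.6) |

### 3.1 Exponential decay in state-space models

**Theorem 3.1 (Exponential decay).** *Every stable state-space model has a stationary law, and $I(t)\le Ce^{-ct}$.*

The proof in Appendix B.1 applies the classical coupling for chains with complete connections (see Bressaud et al., 1999). The gates in (2) read only bounded inputs, so they stay uniformly contracting.

### 3.2 From rare excursions to mutual information

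Our models spend most of their time near a rest point $z^*$. Rare *trigger* tokens start excursions away from it. Each token carries a binary label, and $Y_t$ denotes the label of $X_t$. A state $z$ is *on* if $\mathbb P_z(Y_1=1)\ge0.9$. For a radius $r$, put
$$R=\{z\in\mathcal Z:|z-z^*|\le2r\},$$
$$\tau=\min\{t\ge1:|Z_t-z^*|\le r\},\qquad \tau_R=\min\{t\ge1:Z_t\in R\}.$$

**Assumption 3.2.** The set $R$ is nonempty and compact. There are $\beta>1$ and $K,L\ge1$, with $16Lr\le1$, such that the following hold.

- **(A1) Rest.** The map $z\mapsto p(\cdot\mid z)$ is $L$-Lipschitz in total variation. On $R$ we have $\mathbb P_z(Y_1=1)\le0.1$. For each non-trigger $x$, the map $F_x$ is $\frac12$-Lipschitz on $R$ and sends $R$ to within $r$ of $z^*$.
- **(A2) Upper tail.** From every state, $\tau<\infty$ almost surely. Given $Z_0=z\in R$ and any trigger $X_1$, we have $\mathbb P(\tau>t)\le Kt^{-\beta}$ for $t\ge1$.
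- **(A3) Few sensitive steps.** Under the same conditioning, there is a function $N\ge1$ of the path with $\mathbb P(N>n)\le Ke^{-n/K}$. All but $N$ of the states $Z_0,\dots,Z_\tau$ are on. If $\tilde Z$ starts at $z'\in R$ and reads the same tokens, then
$$\min\Big\{1,\max_{t\le\tau}|Z_t-\tilde Z_t|\Big\}\le\tau K^N|z-z'|.$$
- **(A4) Lower tail.** For some $\beta'\ge\beta$ with $\beta'-1<\min\{\beta,2\beta-2\}$, we have $\inf_{z\in R}\mathbb P_z(\tau_R>t)\gtrsim t^{-\beta'}$.

**Theorem 3.3 (Excursion criterion).** *There is $p_0=p_0(\beta,K,L,r)>0$ with the following property. If Assumption 3.2 holds and the probability of a trigger is at most $p_0$ on $R$, then the model has a stationary law and*
$$t^{-2(\beta'-1)}\lesssim I(t)\lesssim t^{-2(\beta-1)}.$$
*Moreover, $\operatorname{Cov}(Y_0,Y_t)\gtrsim t^{-(\beta'-1)}$.*

The proof is in Appendix B.2. It shows that, up to a smaller power of $t$, all correlation at lag $t$ comes from single excursions that cover both times.

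### 3.3 Every exponent in standard recurrent networks

**Theorem 3.4 (Exact power laws).** *For each of the tanh RNN, the GRU and the LSTM, there are a width, recurrent weights and an initial state, over six tokens, with the following property. For every $\alpha>0$, the readout can be chosen so that the model has a stationary law and*
$$I(t)\asymp t^{-\alpha}.$$

The proof is in Appendix B.3. Only the output biases depend on $\alpha$. For $\alpha\le2$ the label covariances are not summable, so these networks also have long memory in the sense of time-series analysis. The construction uses an exactly neutral fixed point, and so relies on tuned weights.

### 3.4 Power laws on an open set of weights

**Theorem 3.5 (Stable power laws).** *Let $0<\alpha_-<\alpha_+$. Consider the peephole LSTM (1) with at least seven cells, at least six tokens and zero initial state. Its full parameter space contains a nonempty open set on which the model has a stationary law and*
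$$t^{-\alpha_+}\le I(t)\le t^{-\alpha_-}\qquad\text{for all large }t.$$

The proof is in Appendix B.4. In particular, these bounds hold with positive probability when all parameters are drawn from a nondegenerate Gaussian.

Two effects produce the stability. First, a positive forget peephole makes the leak $1-f_t$ exponentially small in the cell's own content. Perturbing the weights changes the rate of this exponential, but the cell remains an accurate counter at arbitrarily large values.

Second, two counters take turns, one filling about $\lambda$ times faster than the other drains. Each handover requires a token of probability $q$. Thus $n$ handovers take time about $\lambda^n$ and have probability about $q^n$. The resulting tail exponent $\log(1/q)/\log\lambda$ requires no equality between parameters.

The effect also does not depend on storing information in ever finer digits.

**Theorem 3.6 (Fixed precision).** *Suppose that after each step every state coordinate is rounded to the nearest multiple of $\mu>0$.*

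1. *For a tanh RNN, GRU, LSTM or stable state-space model with a stationary law, $I(t)\to0$ implies $I(t)\le Ce^{-ct}$.*
2. *For fixed $0<\alpha_-<\alpha_+$, the conclusion of Theorem 3.5 holds for all sufficiently small $\mu$ outside a countable set.*

The proof is in Appendix B.5. The integer part of the state is unbounded here, as it must be for any power law.

## 4 Related works

**Memory of recurrent models.** The closest works are Lin and Tegmark (2017), Shen (2019) and Zhao et al. (2020). Greaves-Tunnell and Harchaoui (2019) test trained networks for long memory. Chen et al. (2025) study the mutual information between adjacent blocks, which is a different quantity. Wang and Li (2024) show that exponential and softplus parameterizations protect slow decay rates from weight perturbations, in approximations of growing width. Lemma B.1 uses this protection with a state-dependent rate.

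**Recurrent networks as machines.** Networks with piecewise linear activations and exact weights can simulate Turing machines and probabilistic variants (Siegelmann and Sontag, 1995; Nowak et al., 2023). Saturated LSTMs implement counters (Weiss et al., 2018). Such simulations can program long waiting times, but they do not control stationary correlations for smooth gates or perturbed weights.

**Intermittency and coupling.** Slow escape from a neutral fixed point goes back to Pomeau and Manneville (1980). Injection by one random map after contraction by another appears in Abbasi et al. (2018). Random multiplicative growth of alternating queues appears in the polling model of MacPhee et al. (2007). Theorem 3.3 is an analogue of the correlation asymptotics of Sarig (2002) and Gouëzel (2004). Its proof uses asymptotic coupling, as in Hairer et al. (2011), and needs no spectral hypothesis.

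## 5 Conclusion

Recurrent language models of fixed size can generate power-law mutual information with any exponent. With peephole connections, power-law bounds survive perturbation of every weight and rounding of the state. Stable state-space models cannot have this behavior at any depth or width.

Three limitations remain. Theorem 3.5 confines the exponent to an arbitrarily narrow interval, but does not show that $\log I(t)/\log t$ converges. We do not know whether such an open set exists without peepholes in exact arithmetic. Finally, our open set is small, and we make no claim that training finds it.

## References

- Abbasi, Gharaei and Homburg (2018). Iterated function systems of logistic maps: synchronization and intermittency. *Nonlinearity* 31.
- Bressaud, Fernández and Galves (1999). Decay of correlations for non-Hölderian dynamics: a coupling approach. *Electron. J. Probab.* 4.
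- Chen et al. (2025). L²M: Mutual information scaling law for long-context language modeling. arXiv:2503.04725.
- Gers and Schmidhuber (2000). Recurrent nets that time and count. *IJCNN*.
- Gouëzel (2004). Sharp polynomial estimates for the decay of correlations. *Israel J. Math.* 139.
- Graves (2013). Generating sequences with recurrent neural networks. arXiv:1308.0850.
- Greaves-Tunnell and Harchaoui (2019). A statistical investigation of long memory in language and music. *ICML*.
- Gu and Dao (2023). Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.
- Hairer, Mattingly and Scheutzow (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Relat. Fields* 149.
- Lin and Tegmark (2017). Critical behavior in physics and probabilistic formal languages. *Entropy* 19.
- MacPhee, Menshikov, Petritis and Popov (2007). A Markov chain model of a polling system with parameter regeneration. *Ann. Appl. Probab.* 17.
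- Nowak, Svete, Du and Cotterell (2023). On the representational capacity of recurrent neural language models. *EMNLP*.
- Pinkus (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica* 8.
- Pomeau and Manneville (1980). Intermittent transition to turbulence in dissipative dynamical systems. *Commun. Math. Phys.* 74.
- Sarig (2002). Subexponential decay of correlations. *Invent. Math.* 150.
- Shen (2019). Mutual information scaling and expressive power of sequence models. arXiv:1905.04271.
- Siegelmann and Sontag (1995). On the computational power of neural nets. *J. Comput. Syst. Sci.* 50.
- Wang and Li (2024). StableSSM: Alleviating the curse of memory in state-space models through stable reparameterization. *ICML*.
- Weiss, Goldberg and Yahav (2018). On the practical computational power of finite precision RNNs for language recognition. *ACL*.
- Zhao et al. (2020). Do RNN and LSTM have long memory? *ICML*.

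## A Theoretical backgrounds

**Information and covariance.** Pinsker's inequality and the $\chi^2$ bound on relative entropy give
$$2\operatorname{Cov}(Y_0,Y_t)^2\le I(t)\le\sum_{x,x'}\frac{\operatorname{Cov}(\mathbf 1_{X_0=x},\mathbf 1_{X_t=x'})^2}{Q(X_0=x)\,Q(X_0=x')}.\tag{3}$$
The denominators are positive because softmax probabilities are positive.

**Approximation with interpolation.** Let $\varsigma$ be smooth and not a polynomial. Finite linear combinations of the functions $\varsigma(w^\top\xi+b)$ approximate any smooth function on $\mathbb R^2$, together with its derivatives up to order three, uniformly on compact sets (Pinkus, 1999, Theorem 4.1). Restricting to three parallel segments, the span of the functions $(s,x)\mapsto\varsigma(ws+u_x)$ is dense in $C^3([0,1])^3$.

We may also match finitely many values and derivatives exactly. Indeed, the evaluation map sends a dense subspace onto its entire finite-dimensional range. A fixed linear right inverse then corrects a small mismatch at small cost.

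## B Proofs for theorems and lemmas

### B.1 Proof for Theorem 3.1

We claim that the inputs of each layer lie in a compact set, and that two histories with the same last $n$ tokens give inputs within $C\theta^n$, for some $\theta<1$. This holds for the first layer.

If it holds for a layer, compactness gives $\|M(u_t)\|\le\rho<1$, so its states are bounded. Their distance after $n$ common tokens satisfies $\delta_n\le\rho\delta_{n-1}+C\theta^n$. The claim follows for the next layer, with a larger $\theta<1$, and finally for the logits.

Couple the continuations of any two prompts maximally at each step. After $n$ consecutive agreements, the next tokens agree with probability at least $\exp(-C\theta^n)$. Hence, from the start or from any disagreement, the wait $J$ until the next disagreement satisfies
$$\mathbb P(J<\infty)\le1-c,\qquad \mathbb P(J=n+1)\le C\theta^n,$$
conditionally on the past. For small $\xi>0$ this gives $\mathbb E[e^{\xi J};J<\infty]\le1-c/2$.

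Summing over the number of disagreements, the time of the last one has an exponential tail, uniformly in the prompts. The laws of the shifted text are therefore Cauchy in total variation, with a common shift-invariant limit. The covariances in (3) are exponentially small. ∎

### B.2 Proof for Theorem 3.3

Let $p\le p_0$ bound the trigger probability on $R$. By (A1) and (A2),
$$\mathbb P_z(\tau_R>t)\le pKt^{-\beta}\qquad(z\in R,\ t\ge1).\tag{4}$$
In Steps 1 and 2, constants depend only on $\beta,K,L,r$.

**Step 1: simultaneous returns.** Start copies $Z,Z'$ at $z,z'\in R$ and couple their tokens maximally at each step. Each copy is Markov with respect to the joint filtration. Let $T\ge1$ be the first time at which both lie in $R$.

If $T>t\ge1$, some copy is outside $R$ at time $t$. Decomposing by its last visit to $R$ gives
$$\mathbb P(T>t)\le2pK\sum_{j=1}^tj^{-\beta}\,\mathbb P(T>t-j).$$
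For small $p_0$, Lemma B.2 yields $\mathbb P(T>t)\le2(1+t)^{-\beta}$.

**Step 2: contraction between returns.** Let $\delta=|z-z'|$ and $\delta_T=|Z_T-Z'_T|$. Both are at most $4r<1$. The first tokens differ with probability at most $L\delta$. If they agree and are not triggers, then $T=1$ and $\delta_T\le\delta/2$.

Consider a common trigger. Until the first disagreement, $Z'$ equals the trajectory $\tilde Z$ of (A3). Put
$$\Delta=\tau K^N\delta,\qquad S_t=L\sum_{k=1}^t|Z_k-\tilde Z_k|.$$
By (A2), (A3) and Cauchy–Schwarz, some $\kappa\in(0,1)$ satisfies $\mathbb E[(\tau^2K^N)^\kappa\mid\text{trigger}]\le C$.

Sum the conditional probabilities of a first disagreement at time $t+1\le\tau$ over those $t\ge1$ with $S_t\le1$. Then add the probability that $S_\tau>1$. This bounds the probability of a common trigger followed by a disagreement by time $\tau$ by
$$2\,\mathbb E[\min(1,S_\tau);\text{trigger}]\le2\,\mathbb E[(L\tau\Delta)^\kappa;\text{trigger}]\le Cp\delta^\kappa.$$
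The probability of a trigger with $\Delta>r$ is also at most $Cp\delta^\kappa$. If neither event occurs, then $Z'_\tau\in R$, so $T\le\tau$ and $\delta_T\le\Delta$.

Set $\eta=1/(8L)$ and $\varphi(\delta)=\delta+\eta\delta^\kappa$. Combining the cases,
$$\mathbb E\varphi(\delta_T)\le\frac\delta2+\eta2^{-\kappa}\delta^\kappa+L\delta(4r+\eta)+Cp\delta^\kappa\le\frac78\delta+(\eta2^{-\kappa}+Cp)\delta^\kappa.$$
For small $p_0$, this is at most $\rho\varphi(\delta)$ with $\rho<1$. The probability of any disagreement by time $T$ is at most $C\varphi(\delta)$.

Now iterate over successive simultaneous returns. The $n$th occurs after time $t$ with probability at most $Cn(t/n)^{-\beta}$. A disagreement occurs after it with probability at most $C\rho^n$. Fix $\gamma\in(1,\beta)$, $\gamma\ne2$, such that
$$\omega:=\min\{\gamma,2\gamma-2\}>\beta'-1.$$
Taking $n=\lceil\log^2t\rceil$ gives
$$\mathbb P(X_s\ne X'_s\text{ for some }s>t)\le C(1+t)^{-\gamma}.\tag{5}$$

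**Step 3: the stationary law.** Start in $R$. By (4), at any time the last visit to $R$ was at least $n$ steps ago with probability $O(n^{1-\beta})$. The states reachable from $R$ within $n$ steps form a compact subset of $\mathcal Z$. The laws of $Z_t$ are thus tight. The chain is Feller, so it has an invariant probability $\pi$ by the Krylov–Bogolyubov theorem.

Let $g(z)=\mathbb E_z\Phi(X_1,X_2,\dots)$, where $|\Phi|\le1$ and $\pi(g)=0$. Fix $z_0\in R$ and put $u(t)=\mathbb E_{z_0}g(Z_t)$. By (5),
$$\mathbb E_zg(Z_t)=u(t)+O((1+t)^{-\gamma})\qquad(z\in R).\tag{6}$$
Stopping at $\tau_R$ and using (4), (6) and Lemma B.2 gives
$$u(t)-u(t-1)=\mathbb E_{z_0}[u(t-\tau_R)-u(t-1);\tau_R\le t]+O(t^{-\gamma}).$$
Thus $w(t)=|u(t)-u(t-1)|$, with $w(0)=0$, satisfies
$$w(t)\le C(1+t)^{-\gamma}+pK\sum_{j=1}^tj^{-\beta}w(t-j).$$
Lemma B.2 gives $w(t)\le C(1+t)^{-\gamma}$, so $u(t)$ converges.

Every state reaches $R$ almost surely, so $\mathbb E_zg(Z_t)$ has the same limit for every $z$. That limit must be $\pi(g)=0$. Hence
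$$|u(t)-u(t-1)|\le C(1+t)^{-\gamma},\qquad|u(t)|\le C(1+t)^{1-\gamma}.\tag{7}$$
These bounds are uniform in $\Phi$, which proves the convergence in Definition 2.1.

**Step 4: reduction to one excursion.** Work with the two-sided stationary chain, and let $\zeta=\min\{t\ge0:Z_t\in R\}$. For a bounded function $\Psi$ of $(X_s,Z_s)_{s\ge0}$, let $\Psi_n$ denote its shift by $n$. Decomposing by the last visit to $R$ gives
$$\mathbb E[\Psi;Z_0\notin R]=\int_R\mathbb E_z\sum_{1\le n<\tau_R}\Psi_n\ \pi(dz).\tag{8}$$
In particular, $\mathbb P(\zeta=k)\le pKk^{-\beta}$ for $k\ge1$.

Let $\psi,\psi'$ be centered functions of one token, bounded by one, and take $\Phi=\psi'(X_1)$. Since $\psi$ is centered,
$$\mathbb E[\psi(X_0)\psi'(X_{t+1})]=\mathbb E[\psi(X_0)(g(Z_t)-u(t))].$$
On $\{\zeta=k\}$ with $k\le t$, the Markov property and (6) replace $g(Z_t)$ by $u(t-k)+O((1+t-k)^{-\gamma})$. By (7), each of the ranges $k\le t/2$ and $t/2<k\le t$ contributes at most
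$$Ct^{-\gamma}\sum_{j=0}^t(1+j)^{1-\gamma}=O(t^{-\omega}).$$
Also $|u(t)|\,\mathbb P(\zeta>t)=O(t^{2-2\gamma})$. Therefore
$$\mathbb E[\psi(X_0)\psi'(X_{t+1})]=\mathbb E[\psi(X_0)\psi'(X_{t+1});\zeta>t]+O(t^{-\omega}).\tag{9}$$
The right side is $O(t^{1-\beta})$. With (3), this proves the upper bound.

**Step 5: the lower bound.** For small $p_0$ we have $\pi(R)\ge0.9$, so $\bar y=\mathbb EY_0\le0.2$. For $y,y'\in\{0,1\}$,
$$(y-\bar y)(y'-\bar y)\ge y+y'-1.4.$$
Take $\psi=\psi'=Y-\bar y$ and put $m=(\tau_R-t-1)_+$. By (8), the main term of (9) is at least
$$\int_R\mathbb E_z\sum_{n=1}^m(Y_n+Y_{n+t+1}-1.4)\ \pi(dz).\tag{10}$$

Let $\hat Y_n=Y_n$ if $Z_{n-1}$ is on, and $\hat Y_n=1$ otherwise. Its conditional mean is at least $0.9$. By Azuma's inequality and a union bound over $k$,
$$D_s=\sup_{k\ge0}\sum_{n=s+1}^{s+k}(0.8-\hat Y_n)$$
has an exponential tail, uniformly in $s$ and $z$. The sum in (10) is at least
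$$0.2m-(D_0+D_{t+1}+2N)\mathbf 1_{\tau_R>t+1}.$$
By Hölder's inequality and (4), the subtracted term has expectation $O(t^{-\gamma})$. By (A4), $\mathbb E_zm\ge t\,\mathbb P_z(\tau_R>2t+1)\gtrsim t^{1-\beta'}$.

Since $\omega>\beta'-1$, we obtain $\operatorname{Cov}(Y_0,Y_{t+1})\gtrsim t^{1-\beta'}$. Inequality (3) completes the proof. ∎

### B.3 Proof for Theorem 3.4

A token is a pair consisting of a *command* in $\{\circ,*,\#\}$ and a label $Y\in\{0,1\}$. The triggers are the tokens with command $\#$.

**Step 1: three interval maps.** We use smooth maps $F_\circ,F_*,F_\#$ on $[0,1]$ with these properties.

- **(P1)** Each maps $(0,1)$ into itself and equals $s+s^2+O(s^3)$ at $0$.
- **(P2)** Both $F_\circ$ and $F_*$ fix $\frac12$ with derivative zero. Iterates of $F_\circ$ converge to $\frac12$ from every point of $(0,1)$.
- **(P3)** We have $F_\circ(1)=0$, $F_\circ'(1)=-1$, $F_*(1)=1$ and $F_*'(1)=\frac12$. On $[\frac34,1]$ we have $\frac14<F_*'<\frac34$.
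- **(P4)** Both $F_\#(\frac12)$ and $F_\#(1)$ lie in $(\frac34,1)$.

Such maps exist by smooth interpolation. For (P2), choose $s<F_\circ(s)<\frac12$ on $(0,\frac12)$ and $0<F_\circ<\frac12$ on $(\frac12,1)$.

The properties survive $C^3$-small changes that preserve the values and first two derivatives at $0,\frac12,1$. Near these points this follows from Taylor's theorem, and elsewhere from compactness. In particular, $F_\circ$ still moves every point into a fixed compact subinterval, which it carries in boundedly many steps to a contracting neighborhood of $\frac12$.

**Step 2: realization.** Put $s=\frac12+v^\top h$, and give unit $k$ the preactivation $w_ks+u_{k,x}$, where $x$ is the command. In a tanh RNN ($\vartheta=1$) or GRU ($\vartheta=\frac12$), the scalar $s$ then obeys
$$s'-\tfrac12=(1-\vartheta)(s-\tfrac12)+\vartheta\sum_kv_k\tanh(w_ks+u_{k,x}).$$
In an LSTM, set $i=f=\tanh A_g=\frac12$ and $c_0=\frac12$, and use these preactivations in the output gate. Then $c_t\equiv\frac12$ and
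$$s'-\tfrac12=\tanh(\tfrac12)\sum_kv_k\sigma(w_ks+u_{k,x}).$$
By Appendix A, each architecture exactly realizes some maps satisfying (P1)–(P4). Fix these weights and start at $h_0=0$.

Let $\beta=1+\alpha/2$ and $q=2^{-\beta}$. Give the commands $\circ,*,\#$ the probabilities $1-q-p,q,p$, where $p\le\frac14$. Independently, let $Y=1$ with probability $\sigma(5-20s)$. This is an affine softmax readout.

We apply Theorem 3.3 to the scalar chain on $\mathcal Z=(0,1)$, with $z^*=\frac12$ and $L=5$. Condition (A1) holds for small $r$.

**Step 3: excursions.** Fix a small $b\le0.1$ and let $B=[b,1-b]$. Take $r$ small enough that $R\cup F_\#(R)\subset B$ and $F_\#(R)\subset(\frac34,1)$.

On $(0,b)$, every map satisfies $s+s^2/2\le F_x(s)\le s+2s^2$. Thus $1/s$ falls by between $\frac14$ and $2$ at each step. An orbit from $s<b$ reaches $B$ after between $c/s-C$ and $C/s$ steps. The sum of its values on the way is at most $C\log(1/s)$, because $F_x(s)/s\ge1+s/2$.

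The first state after leaving $B$ lies in a fixed compact subset of $(0,1)$. If it is below $b$, the orbit returns in bounded time. If it is above $1-b$, let $n$ be the number of consecutive commands $*$ that follow, so that $\mathbb P(n\ge k)=q^k$. By (P3), the distance to $1$ is then of order $2^{-n}$. The next command either is $\#$ and returns the orbit to $B$, or is $\circ$ and sends it to a point of order $2^{-n}$.

Set $n=0$ in all other cases. The time $\xi$ between consecutive visits to $B$ is then at most $C2^n$, so $\mathbb P(\xi>t)\le Ct^{-\beta}$ conditionally on the past. The sum of the states during this time is at most $C(n+1)$.

From any point of $B$, a bounded string of commands $\circ$ leads to within $r$ of $\frac12$. Hence the number $V$ of visits to $B$ before $\tau$ has an exponential tail. Therefore
$$\mathbb P(\tau>t)\le\sum_{i\ge1}\mathbb P\big(V\ge i,\ \xi_i>t/(2i^2)\big)\le Ct^{-\beta}.$$
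Every state reaches $B$ almost surely, so (A2) holds.

Let $N=1+\sum_{i\le V}(n_i+2)$. It has an exponential tail and bounds the number of states outside $(0,b)$. States in $(0,b)$ are on. Since $|F_x'(s)|\le1+Cs$, the distances $\delta_t=|Z_t-\tilde Z_t|$ obey
$$\delta_{t+1}\le(1+CZ_t+C\delta_t)\delta_t.$$
Put $\Lambda=\exp(C+C\sum_{t<\tau}Z_t)$, which is at most $K^N$ for a suitable $K$. If $\tau\Lambda\delta_0\le1$, induction gives $\delta_t\le\Lambda\delta_0$ for $t\le\tau$. Otherwise the inequality in (A3) is trivial.

Finally, the commands $\#\,*^n\,\circ$ have probability at least $pq^n/4$ and give $\tau_R\ge c2^n-C$. Thus (A4) holds with $\beta'=\beta$. The constants $K,L,r$ do not depend on $p$, so we may choose $p\le p_0$. ∎

### B.4 Proof for Theorem 3.5

**Step 1: the network.** Use the tokens of Appendix B.3. Choose $\beta_0$ with $\alpha_-<2(\beta_0-1)<\alpha_+$. For a large $\lambda\ge10^4$, set
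$$q=\lambda^{-\beta_0},\qquad d=\lambda^{-2},\qquad r=d/1000.$$
After $\lambda$ we choose, in order, a gain $G$, a neighborhood of the recurrent weights, a number $p\le q$ and a neighborhood of the readout.

Five cells are *switches*. A switch has zero peepholes and
$$A_f=-G,\qquad A_g=G,\qquad A_i=GU,\qquad A_o=GV,$$
where the *tests* $U,V$ are affine in the previous output and the current token. Its *value* is $h/\tanh1$. The value is *low* if it is at most $r$, and *high* if it is at least $1-r$. We denote the five values by $m_1,m_2,e_0,e_1,e_2$.

The other two cells are *counters*, indexed by $j\in\{1,2\}$. Write $a_j=c_j/d$, $y_j=h_j/d$ and $\bar\jmath=3-j$. Counter $j$ has forget gate $\sigma(G(a_j-2))$, and
$$A_i=A_o=w_i=w_o=G,\qquad A_g=dv_j,\qquad v_j=-1+\lambda m_j+40je_0.$$
The tests are as follows. Here $x$ is the command, $\theta_*=0.8$ and $\theta_\circ=\theta_\#=0.6$.

| Switch | $U$ | $V$ |
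|---|---|---|
| Latch $m_j$ | $m_j-m_{\bar\jmath}+3e_j-\theta_x$ | $y_{\bar\jmath}-20$ |
| Igniter $e_j$ | $y_j-8-d^{-1}\mathbf 1_{x\ne*}$ | $12-y_j$ |
| Starter $e_0$ | $\mathbf 1_{x=\#}-\frac12$ | $-y_1-y_2$ |

The readout gives the commands the probabilities $1-q-p,q,p$. Independently, it sets $Y=1$ with probability $\sigma(y_1+y_2-3)$. Since $h$ is bounded, every sufficiently close readout changes each token probability by at most one percent, and is Lipschitz with $L=2/d$.

Any additional cells are switches with $U=V=-1$. Additional tokens are obtained by splitting a token into copies.

Let $z^*$ have all switch coordinates zero, and let $c_j=-\tanh d$ and $h_j=\tanh c_j$ on the counters. For perturbed weights, let $\mathcal Z$ be the closure of the set of states reachable from zero. The symbols $U,V,v_j$ always denote the unperturbed expressions.

**Lemma B.1 (Cell behavior).** *For large $G$, the following hold on $\mathcal Z\cup\{z^*\}$ throughout a neighborhood of the recurrent weights.*

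*(a) Switch values lie in $[0,1+r]$. After a step, a switch is high if $\min(U,V)\ge0.01$, and low if $\min(U,V)\le-0.01$.*

*(b) We have $a_j\ge-2$. If $a_j\le30$ then $|y_j-a_j|\le0.01$, and otherwise $y_j\ge29$.*

*(c) The next value of $a_j$ is within $0.01$ of $\hat a_j+v_j$. Here $\hat a_j=a_j$ if $a_j\ge3$, $\hat a_j=0$ if $a_j\le1$, and $\hat a_j\in[0,a_j]$ otherwise.*

*(d) On the ball of radius $2r$ around a state, the $\ell_1$ operator norm of $DF_x$ is at most $C$. Suppose that at the center all tests have absolute value at least $0.05$ and neither $a_j$ lies in $(0,30)$. Then the norm is at most*
$$1+C\sum_{j:\,a_j\ge30}e^{-da_j},$$
*and it is at most $\frac14$ if both $a_j\le0$.*

*Proof.* The content of a switch stays in $[0,2]$, since its candidate is positive and its forget gate is small. All its inputs are bounded, so (a) follows from saturation and continuity.

For a counter with $a_j\ge-3$, the perturbed input and output preactivations are at least $G/2$. The forget preactivation is at most $-G/2$ when $a_j\le1$, and at least $Ga_j/4$ when $a_j\ge3$. These bounds hold for unbounded $a_j$ because all three peepholes are strictly positive. In particular,
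$$\sup_{a_j\ge3}a_j(1-f)\le\sup_{a\ge3}ae^{-Ga/4}\longrightarrow0\qquad(G\to\infty).$$
Also $|\tanh(dv)/d-v|\le d^2|v|^3/3<0.001$ for $|v|\le2\lambda$. This gives (b) and (c) by induction from the zero state.

For (d), the norm is the largest column sum. It is bounded because the only unbounded factor, $c_j$, multiplies an exponentially small gate derivative.

Under the additional hypotheses, all switch gates are saturated throughout the ball. The column of a switch content is then arbitrarily small. The column of any output coordinate is at most $8d\lambda$ plus an arbitrarily small term, since only the counter candidates are unsaturated.

A counter content affects only its own next content and output. Its column is arbitrarily small when $a_j\le0$. When $a_j\ge30$ it is at most $1+Ce^{-c_j}$, because $f\le1$, while the gate derivatives and $\tanh'$ decay exponentially. ∎

Call a state *quiet* if all switches are low and both $a_j\le0$. For large $G$ and a small neighborhood, any non-trigger sends a quiet state, including $z^*$, to within $r/2$ of $z^*$. Together with (d) at $z^*$, this proves the dynamical part of (A1). On $R$ the label logit is close to $-5$, so all of (A1) holds.

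We also record two consequences of (c).

- **Draining.** If $m_j$ and $e_0$ are low, then $a_j$ falls by at least $0.9$ per step until it is at most $1$. After that it stays negative. While $a_j\ge3$, it never falls by more than $1.1$, whatever the switches do.
- **Filling.** If $m_j>\frac12$, then $a_j$ rises by at least $\lambda/3$. It never rises by more than $2\lambda$.

**Step 2: runs.** Call a state *critical* if some $a_j\in(0,30)$, or if both $a_j\le0$. All noncritical states are on. Call a step *lucky* if it starts from a critical state and its command is $*$ or $\#$. The tests show that $e_0,e_1,e_2$ are low after every step that is not lucky.

A *run* continues from a given state through the first lucky step, or until $\tau$ if that comes sooner. Number its times from $0$, and let $S=\max(\lambda,a_1,a_2)$ be its initial size. Until the run ends, the following hold.

1. At time 1 the three $e$'s are low. The latch that is smaller at that time, say $m_1$, is therefore low from time 2 onward. Thus $a_1$ drains.
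2. From time 2 onward, once $m_2\le\frac12$ it is low at all later times. Thus $a_2$ fills for a stretch, takes at most one intermediate step, and then drains.
3. By time $11S+2$ we have $a_1\le0$, so the test $V$ makes $m_2$ low one step later. Hence $a_2\le25\lambda S$ throughout.
4. When both counters have drained, the state is quiet, and the next step ends the run.

Consequently a run lasts at most $30\lambda S$ steps and ends with size at most $30\lambda S$.

A run contains fewer than $80$ critical times. From time 2 onward, each counter lies in $(0,30)$ at most $35$ times. Both can be nonpositive only at time 2 or in a quiet state.

Each critical state gives a lucky step with probability at most $4q$. The number $\mathcal L$ of lucky steps after an initial trigger and up to $\tau$ therefore satisfies
$$\mathbb P(\mathcal L\ge n)\le(320q)^n,\qquad\tau\le(30\lambda)^{\mathcal L+2}.$$
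The same argument gives $\tau<\infty$ almost surely from every state. This proves (A2) with
$$\beta=\frac{\log(1/(320q))}{\log(30\lambda)}.$$

**Step 3: long excursions.** Call a state *primed with size $S$* if all switches are low and, for some $j$, we have $a_j\in[9,11]$ and $a_{\bar\jmath}=S\ge40$.

A trigger from $R$ makes $e_0$ high and leaves the other switches low. If no lucky step follows, the counters jump to within $0.1$ of $39$ and $79$, and then drain to a primed state. This has conditional probability at least $1-320q\ge\frac12$.

From a primed state, the command $*$ makes $e_j$ high. Suppose again that no lucky step follows. Then $m_j$ becomes high and stays high while $a_{\bar\jmath}\ge21$, and $m_{\bar\jmath}$ stays low. Counter $j$ fills for at least $(S-21)/1.1-1\ge S/3$ steps, and so exceeds $\lambda S/9$.

After dropping below $21$, counter $\bar\jmath$ reaches $[9,11]$ in between $8$ and $12$ steps. By then $m_j$ is low. The state is therefore primed with size at least $\lambda S/10$.

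Each such handover has conditional probability at least $q/4$. None of these states lies in $R$, and returning to $R$ from size $S$ takes at least $S/2$ steps. Hence
$$\inf_{z\in R}\mathbb P_z\big(\tau_R>(\lambda/10)^n\big)\ge\frac p4\Big(\frac q4\Big)^n.$$
This gives the tail bound in (A4) with
$$\beta'=\frac{\log(4/q)}{\log(\lambda/10)}.$$

**Step 4: sensitivity.** A latch can linger near its threshold, where the dynamics expands. We must bound the number of such steps.

At times at least 2 of a run, one latch has $U\le-\frac12$. Call a step from such a time *ambiguous* if the other latch has $|U|<0.05$. Call the time *undecided* if some command would make the step ambiguous. The two thresholds differ by $0.2$, so at an undecided time the step is unambiguous with probability at least $q/2$. Call this event a *resolution*.

At a noncritical state, every test other than the latches' $U$ has absolute value at least $\frac12$. An unambiguous step from such a state therefore leaves the latch high or low, and the next time is not undecided. So a critical time occurs between any two resolutions in one run, counting the time of the first. There are thus at most $81(\mathcal L+1)$ resolutions before $\tau$.

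Let $H$ count the undecided times. If $H\ge n$, then either $81(\mathcal L+1)\ge qn/4$, or the first $n$ undecided times contain fewer than $qn/4$ resolutions. Both events have probability at most $Ce^{-cn}$, the second by Azuma's inequality. Hence
$$N=100(\mathcal L+1)+H$$
has an exponential tail. It bounds the number of states that are not on.

The refined bound in Lemma B.1(d) applies at all but $N$ steps. Within a run, each counter has at most one rising and one falling stretch, apart from boundedly many steps. Along these stretches it moves by at least $0.9$ per step. The sum of $e^{-da_j}\mathbf 1_{a_j\ge30}$ over a run is therefore at most $C$.

It follows that every partial product of the local Lipschitz bounds is at most $C^N$. If $C^N|z-z'|\le r$, induction gives $|Z_t-\tilde Z_t|\le C^N|z-z'|$ for all $t\le\tau$. Otherwise $(C/r)^N|z-z'|\ge1$. This proves (A3).

**Step 5: conclusion.** As $\lambda\to\infty$, both $\beta$ and $\beta'$ tend to $\beta_0>1$. Fix $\lambda$ so that the exponent condition in (A4) holds and
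$$\alpha_-<2(\beta-1)\le2(\beta'-1)<\alpha_+.$$
The constants $K,L,r$ are uniform over the neighborhoods and independent of $p\le q$. Choose $2p\le p_0$ and apply Theorem 3.3. The strict inequalities absorb the multiplicative constants. ∎

### B.5 Proof for Theorem 3.6

For part 1, all reachable states are bounded. This is immediate for the tanh RNN. In a GRU or LSTM, the gates read bounded quantities, so the retention factors are uniformly below one. State-space layers were treated in Appendix B.1, and bounded rounding errors preserve that argument.

After rounding, $(X_t,Z_t)$ is therefore a finite Markov chain. Its two-time probabilities converge exponentially along each residue class modulo a common period. If $I(t)\to0$, all the limiting token covariances vanish, and (3) gives exponential decay.

For part 2, take $\mu\le dr$ such that no coordinate of $z^*$ is a rounding tie. This excludes countably many values of $\mu$. Increase $G$ and shrink the neighborhood. Parts (a)–(c) of Lemma B.1 have enough slack to absorb the rounding.

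From a quiet state, one non-trigger now makes every switch coordinate exactly zero. A second leads exactly to the rounded point $z^*$, which all non-triggers fix. In Assumption 3.2, use this point and a radius so small that $R$ is a singleton, keeping the meanings of high and low unchanged.

Steps 2 and 3 of Appendix B.4 apply with one extra quiet time per run, which their bounds allow. The distance condition in (A3) is trivial, and $N=100(\mathcal L+1)$ satisfies its other requirements. Theorem 3.3 applies as before. ∎

### B.6 Lemmas

**Lemma B.2 (Renewal inequality).** *Let $\beta>1$ and $0<\gamma\le\beta$. There is $C_\beta$, depending only on $\beta$, such that*
$$\sum_{j=1}^tj^{-\beta}(1+t-j)^{-\gamma}\le C_\beta(1+t)^{-\gamma}.$$
*Suppose further that $0\le\theta\le1/(2C_\beta)$ and that a nonnegative sequence satisfies*
$$a(t)\le A(1+t)^{-\gamma}+\theta\sum_{j=1}^tj^{-\beta}a(t-j)\qquad(t\ge0).$$
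*Then $a(t)\le2A(1+t)^{-\gamma}$.*

*Proof.* Put $k=1+t-j$. Since $\gamma\le\beta$,
$$j^{-\beta}k^{-\gamma}\le\min(j,k)^{-\beta}\max(j,k)^{-\gamma}\le2^\beta(1+t)^{-\gamma}\min(j,k)^{-\beta}.$$
Summing gives the first claim with $C_\beta=2^{\beta+1}\sum_{j\ge1}j^{-\beta}$. The second follows by induction on $t$. ∎
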